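\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Lag}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\cost}{\operatorname{cost}}

\begin{document}
\title{Capacity Cost of a Hard Collision Guarantee for Half-Duplex Interweave Cognitive Radio over Gaussian Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In interweave cognitive radio, a half-duplex secondary user must fall silent to notice that the primary user has returned. Suppose that switching is instantaneous, that $L$ silent symbols suffice for error-free detection, and that no collision may last more than $T$ symbols. Slotted sensing then loses a fraction of order $L/T$ of the rate. We study the smallest loss over all codes, for a Gaussian channel with fixed signal-to-noise ratio (SNR) and $T/L\to\infty$. For complex scalar symbols, the loss is $\exp\{-\Theta(T/(L+\log T))\}$. The exponent is asymptotic to $4\kappa T/L$, where $\kappa$ is an explicit function of the SNR, if and only if $L/\log T\to\infty$. For symbols of fixed complex dimension $m\ge2$, the exponent has order $(T/L)^{1/m}$, and we find its exact constant when $L\to\infty$. The achievability bounds extend to ergodic primary activity and bounded fading known at the receiver.
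\end{abstract}

\section{Introduction}
An interweave secondary user (SU) borrows a licensed band while the primary user (PU) is idle. A half-duplex SU cannot hear the PU while it transmits. Every return of the PU therefore starts a collision, which lasts until the SU has listened for long enough. The basic design question is how much throughput must be given up to keep collisions short.

The standard protocol is slotted, with a sensing interval at the start of each slot. Wang and Yang \cite{WY} model it by a three-state Markov chain. They derive the collision probability, the queueing delay and the extended delivery time under adaptive modulation. Sensing time is neglected in their model, and shorter slots give fewer collisions. Once sensing time is counted, one obtains the sensing-throughput tradeoff of \cite{Liang}. Related work optimizes access under periodic sensing \cite{Zhao}, adapts the sensing and transmission durations \cite{Afifi}, or removes the overhead with full-duplex hardware \cite{Afisiadis}. In the half-duplex protocols among these, the listening times do not depend on the data.

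Silence can also be used as a code symbol. This idea appears in relaying \cite{Kramer} and in rapid on-off-division duplex \cite{GuoZhang}. The closest work is that of Zhang, Li and Guo \cite{ZLG}, who name cognitive radio as a motivation. They find the capacity of the real Gaussian channel when a given fraction of each codeword must be zero, and show numerically that it can far exceed the rate of a fixed schedule. Their constraint is an average one. Its optimal input is independent over time and has arbitrarily long runs without a zero, so it gives the PU no guarantee. Local constraints have been studied for finite alphabets \cite{ZW,TMV}. The Gaussian case has a different difficulty, since the unconstrained optimal input is never zero.

In this paper, we impose the guarantee itself: every $T$ consecutive symbols must contain $L$ zeros. Our results hold for fixed SNR and symbol dimension as $T/L\to\infty$.
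\begin{enumerate}
\item For complex scalar symbols, the capacity loss is $\exp\{-\Theta(T/(L+\log T))\}$. For fixed $L$, a loss $\Delta$ thus buys a maximum collision length of order $\log(1/\Delta)\log\log(1/\Delta)$. Slotted sensing gives order $1/\Delta$.
\item For these symbols, the hard guarantee has asymptotically the same exponent as the average constraint if and only if $L/\log T\to\infty$. In that case we give the exact constant.
\item For vector symbols of dimension $m\ge2$, the exponent has order $(T/L)^{1/m}$. We give its constant when $L\to\infty$.
\end{enumerate}

The main difficulty is already present for $L=1$. Suppose that scalar symbols are drawn independently with mass $\alpha$ at zero, and blocks without a zero are discarded. A loss $e^{-c/\alpha}$ must then be balanced against a discard probability $e^{-\alpha T}$, which gives an exponent of order only $\sqrt T$. We instead replace the forbidden blocks by a signed measure on permitted blocks that has almost the same channel output. An analytic interpolation makes this measure small enough for the total to remain positive.

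Section 2 gives the model and the main theorem. Section 3 expresses the loss as a divergence. Sections 4 and 5 prove the converse and achievability, and Section 6 concludes. Two lemmas are proved in the appendices.

\section{System and Channel Model}
A symbol is a vector in $\C^m$. The case $m=1$ is ordinary quadrature modulation. Larger $m$ describes a radio that can only switch off $m$ complex dimensions together, such as a multicarrier symbol. While the PU is idle, the secondary link is
\begin{equation}\label{channel}
Y_t=\sqrt{\rho}\,X_t+\sqrt{1-\rho}\,Z_t,\qquad \rho=\frac{P}{1+P},
\end{equation}
where the $Z_t$ are independent with law $\gamma=\mathcal{CN}(0,I_m)$. Each codeword has average energy at most $m$ per symbol, so $P>0$ is the SNR. Logarithms are natural. Without sensing, the capacity is $C_0=m\log(1+P)$.

The SU listens whenever $X_t=0$, and switching takes no time. Sensing is error free, as in \cite{WY}, but a change of PU state is noticed only after $L$ silent symbols. These need not be consecutive. The PU may return at any time, and until this is noticed the SU continues its codeword. Hence detection within $T$ symbols is guaranteed exactly when
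\begin{equation}\label{window}
\text{every $T$ consecutive symbols of every codeword contain at least $L$ zeros.}
\end{equation}
Let $C(T,L)$ be the capacity of \eqref{channel} under \eqref{window}. Define the loss and its exponent by
\[
\Delta(T,L)=C_0-C(T,L),\qquad E(T,L)=-\log\Delta(T,L).
\]
If the silent positions do not depend on the message, the best rate is $(1-L/T)\,m\log(1+\frac{P}{1-L/T})$. The slotted loss is therefore asymptotic to $m(\log(1+P)-\rho)L/T$.

Put
\[
r=\sqrt{1-\rho^2}=\frac{\sqrt{1+2P}}{1+P},\qquad q=\sqrt{\frac{1-r}{1+r}},\qquad \kappa=r\log\frac1q .
\]
We write $a\asymp b$ when $a/b$ eventually lies between positive constants that depend only on $P$ and $m$.

\begin{theorem}\label{main}
Fix $P$ and $m$, and let $T,L$ be positive integers with $T/L\to\infty$.
\begin{enumerate}
\item[(a)] If $m=1$, then
\[
E(T,L)\asymp\frac{T}{L+\log T}.
\]
Moreover, $E(T,L)\sim4\kappa T/L$ if and only if $L/\log T\to\infty$.
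\item[(b)] If $m\ge2$, then $E(T,L)\asymp(T/L)^{1/m}$. If also $L\to\infty$, then
\[
E(T,L)\sim4\kappa\,(m!\,T/L)^{1/m}.
\]
\end{enumerate}
\end{theorem}

At 0, 10 and 20 dB, $4\kappa$ is about $4.56$, $0.739$ and $0.0793$. The decay is thus fastest at low SNR and small $m$.

\section{Divergence Model for the Sensing Loss}
Let $\delta$ be the unit mass at $0\in\C^m$. Write $\sigma^n$ for the $n$-fold product of a measure $\sigma$, and $\sigma(f)=\int f\,d\sigma$. The constants $c,C>0$ may change from line to line. They depend only on $P$, $m$ and any parameters declared fixed.

For a complex measure $\sigma$ on $n$ symbols, let $W\sigma$ be the density of its channel output with respect to $\gamma^n$. Set
\[
\|\sigma\|=\|W\sigma\|_2 ,
\]
where $\|\cdot\|_2$ is the norm of $L^2(\gamma^n)$. This norm is multiplicative on products, and $W\gamma=1$. Also, $|\sigma(1)-1|\le\|\sigma-\gamma^n\|$. For a probability measure $\mu$, let $D(\mu)$ be the relative entropy of its output with respect to $\gamma^n$. Then $D(\mu)\le\|\mu-\gamma^n\|^2$.

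\begin{lemma}\label{reduce}
(a) For every $\alpha<L/T$, we have $\Delta\ge\inf D(\mu)$ over laws of one symbol with $\mu(\{0\})\ge\alpha$. Also, $T\Delta\ge\inf D(\mu)$ over laws of $T$ symbols of which at least $L$ are zero.

(b) Fix $P'>P$. Let $\mu$ be an exchangeable law on blocks of $n$ symbols whose concatenations satisfy \eqref{window}. Suppose that $\|\mu-\gamma^n\|\le\xi$ at SNR $P'$, where $\xi$ is below a positive constant depending only on $P,P'$. Then $\mu$, scaled to energy $m$ per symbol and used at any SNRs $P_1,\dots,P_n\in[0,P]$, gives
\begin{equation}\label{info}
I(X^n;Y^n)\ge\sum_{i=1}^n m\log(1+P_i)-\xi^2 .
\end{equation}
In particular, $\Delta\le\xi^2$.
\end{lemma}

\begin{proof}
(a) Let $\mu$ be the law of a uniformly chosen codeword of length $n$. The power constraint gives $I(X^n;Y^n)\le nC_0-D(\mu)$. Since $\gamma^n$ is a product, $D$ is superadditive over disjoint groups of symbols. Groups of length $T$ and Fano's inequality give the second claim. For the first, use single symbols and the convexity of $D$. The average marginal has mass at least $L\lfloor n/T\rfloor/n$ at zero.

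(b) Let $\mathbb E|X_i|^2=mv$. Cauchy--Schwarz applied to $|Y_1|^2-m$ gives $|v-1|\le\xi(1+P')/P'$, so $P/v\le P'$ for small $\xi$. Sending $X^n/\sqrt v$ at SNRs $P_i$ is equivalent to sending $X^n$ at SNRs $P_i/v\le P'$. The latter outputs arise from those at SNR $P'$ through channels that preserve $\gamma$. Their divergence from $\gamma^n$ is therefore at most $\xi^2$. Replacing $\gamma^n$ by the product of white Gaussian laws with matching powers can only decrease this divergence, and the result equals $\sum_i m\log(1+P_i)-I(X^n;Y^n)$. The last claim follows by coding over independent blocks.
\end{proof}

Lower bounds on $D$ will come from test functions. Write $W^*h(x)=\mathbb E[h(Y)\mid X=x]$, and call $h$ a preimage of $W^*h$. If $p=W^*h$ with $h$ real and bounded, put $\cost(p)=\max\{\|h\|_2^2,\|h\|_\infty\}$. For $0<a\le1$,
\begin{equation}\label{test}
|\mu(p)-\gamma^n(p)|\ge a\quad\Longrightarrow\quad D(\mu)\ge\frac{a^2}{4\cost(p)}.
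\end{equation}
Indeed, the variational formula for relative entropy and the bound $e^x\le1+x+x^2$ for $|x|\le1$ give $D(\mu)\ge ta-t^2\|h\|_2^2$ when $0\le t\le1/(2\|h\|_\infty)$. Take $t=a/(2\cost(p))$.

We also need the following estimates for one symbol. They are proved in Appendix A by adapting the use of Gauss quadrature for channel inputs in \cite{WV} (see also \cite{MWY}).

\begin{lemma}\label{single}
For $N\ge1$, let $a_N=r^m/\binom{N+m}{m}$.

(a) There are probability measures $\nu_N$ on $\C^m$ with $\nu_N(\{0\})\sim a_N$ and $\|\nu_N-\gamma\|^2\le q^{4N}e^{o(N)}$ as $N\to\infty$.

(b) There are functions $\varphi_N\ge0$ on $\C^m$ with $\varphi_N(0)=1$, $\gamma(\varphi_N)=a_N$ and $\cost(\varphi_N)\le CN^mq^{-4N}$.
\end{lemma}

The relation $a_N\sim\alpha$ means $N\sim r(m!/\alpha)^{1/m}$. So an average fraction $\alpha\to0$ of zeros, with no window constraint, has exponent asymptotic to $4\kappa(m!/\alpha)^{1/m}$. The next two sections determine the effect of the window.

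\section{Converse Analysis}
\begin{proposition}\label{converse}
As $T/L\to\infty$,
\begin{equation}\label{conv1}
E(T,L)\le(4\kappa+o(1))\,(m!\,T/L)^{1/m}.
\end{equation}
If $m=1$, there is $c>0$ such that
\begin{equation}\label{conv2}
E(T,L)\le(4\kappa+o(1))\,\frac{T}{L+c\log T}.
\end{equation}
\end{proposition}

\begin{proof}
Fix $\eps\in(0,1)$. Take the least $N$ with $a_N\le(1-\eps)L/T$. If $\mu(\{0\})\ge(1-\eps/2)L/T$, then $\mu(\varphi_N)-\gamma(\varphi_N)\ge\eps L/(2T)$. Lemma \ref{reduce}(a) and \eqref{test} give $E\le4N\log(1/q)+O(\log N)$. Letting $\eps\to0$ proves \eqref{conv1}.

Now let $m=1$. For $L>T^{1/4}$, \eqref{conv2} follows from \eqref{conv1}, so assume $L\le T^{1/4}$. We build a weight that suppresses symbols near zero. It is a spectral form of the classical logarithmic cutoff around a point in the plane.

\emph{Step 1: basic functions.} Let $\Lag_j$ be the Laguerre polynomials, put $b=P/4$, and define
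\[
\chi_j(x)=e^{-b|x|^2}\Lag_j\big((1+2b)|x|^2\big),\qquad j\ge1.
\]
These functions are orthogonal in $L^2(\gamma)$, and
\[
\chi_j(0)=1,\qquad \|\chi_j\|_2^2=\frac1{1+2b},\qquad \gamma(\chi_j)=\frac{(-b)^j}{(1+b)^{j+1}}.
\]
For complex $s$ with $|s-P/2|<P/2$, the function $e^{-s|x|^2}$ has the bounded preimage
\[
\frac{P}{P-s}\exp\Big(-\frac{s(1+P)}{P-s}|y|^2\Big).
\]
Now $\chi_j$ is the coefficient of $\zeta^j$ in $(1-\zeta)^{-1}e^{-s(\zeta)|x|^2}$, where $s(\zeta)=b+(1+2b)\zeta/(1-\zeta)$. For small $\zeta,\zeta'$, both $s(\zeta)$ and $s(\zeta)+s(\zeta')$ lie in a compact subset of that disc. By Cauchy's formula, $\chi_j$ and $\chi_j\chi_l$ have preimages bounded by $C^j$ and $C^{j+l}$.

\emph{Step 2: the weight.} In this step, sums over $j$ run over $T^{1/4}\le j\le T^{1/2}$. Let $S=\sum_j1/j\sim\frac14\log T$. For $\theta\in[0,1]$, put
\[
c_j=\frac{\theta}{jS},\qquad \psi_z=1-\sum_jc_jz^j\chi_j,\qquad \Pi_z(x_1,\dots,x_T)=\prod_{i=1}^T\psi_z(x_i).
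\]
Then $\psi_1(0)=1-\theta$ and $\sum_jjc_j^2=\theta^2/S$. Let
\[
J=\lceil4\theta^2T/S+T^{2/3}\rceil .
\]
Define $\Psi$ as the sum of the coefficients of $z^0,\dots,z^J$ in $\Pi_z$, and let $\Psi_i$ be $\Psi$ with $x_i$ set to zero. All estimates below are uniform in $\theta$.

Let $R=e^{1/\sqrt T}$ and $Q=\|\psi_1\|_2^T$. For $|z|\le R$,
\[
\|\psi_z\|_2^2=1+\frac{1}{1+2b}\sum_jc_j^2|z|^{2j}+O(e^{-cT^{1/4}}).
\]
In particular $Q\ge1-o(1)$. Since $R^{2j}-1\le7j/\sqrt T$, on $|z|=R$ we have
\[
\|\Pi_z\|_2\le2Q\exp(4\theta^2\sqrt T/S).
\]
Cauchy's estimate for the coefficients beyond $J$ gives $\|\Pi_1-\Psi\|_2\le2Q\sqrt T\,e^{-T^{1/6}}$. The same bound holds up to a constant after setting $x_i=0$, because $|\psi_z(0)|\le1+e$. Hence
\begin{equation}\label{psinorm}
\|\Psi\|_2^2=(1+o(1))Q^2,\qquad \|\Psi_i\|_2^2\le(1+o(1))\big((1-\theta)^2+o(1/T)\big)Q^2 .
\end{equation}

Both $\Psi$ and $\Psi_i$ are linear combinations of products of functions $\chi_j$ in distinct variables, with indices summing to at most $J$. The absolute values of the coefficients sum to at most $2^J(1+\sum_jc_j2^{-j})^T\le2^{J+1}$. By Step 1, $\Psi^2$ and $\Psi_i^2$ have preimages bounded by $C^J$.

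\emph{Step 3: the test.} Take the least $N\ge1$ with $(T/L)(1-\theta)^2a_N\le1-\eps$, and set
\[
p=\Psi^2-\frac1L\sum_{i=1}^T\varphi_N(x_i)\Psi_i^2 .
\]
Each zero symbol contributes $\Psi^2$ to the sum, and all other terms are nonnegative. So $p\le0$ whenever at least $L$ symbols are zero. On the other hand, \eqref{psinorm} gives $\gamma^T(p)\ge\eps/2$ for large $T$.

Since $\Psi_i$ does not depend on $x_i$, preimages multiply, and $\cost(p)\le C^JT^2Nq^{-4N}$. Also $N\le1+r(1-\theta)^2T/((1-\eps)L)$. Lemma \ref{reduce}(a) and \eqref{test} now yield
\[
E(T,L)\le\frac{4\kappa}{1-\eps}\,\frac{(1-\theta)^2T}{L}+C_1\frac{\theta^2T}{\log T}+O(T^{2/3}),
\]
where $C_1$ does not depend on $\eps$. The minimum of $A(1-\theta)^2+B\theta^2$ is $(1/A+1/B)^{-1}$, and $T^{2/3}=o(T/(L+\log T))$. Minimizing over $\theta$ and letting $\eps\to0$ proves \eqref{conv2}.
\end{proof}

\section{Achievability Analysis}
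\subsection{Blocks with a Guaranteed Number of Zeros}
For $0<\eta\le1$, define
\[
\ell(\eta)=\begin{cases}\log(2+1/\eta),&m=1,\\ \eta^{1-m},&m\ge2.\end{cases}
\]
The next lemma is the main tool, and it is proved in Appendix B. It says that a product of measures with negative atoms can be imitated, at the channel output, by a measure with a small bounded density.

\begin{lemma}\label{absorb}
For each $\eps\in(0,1)$ there is $c_0>0$ with the following property. Let $0<\eta\le1/2$, $0<\lambda\le c_0/\ell(\eta)$ and $s=\lambda\eta$. Let $\nu$ be a finite measure on $\C^m$ with $\nu\ge\eps\gamma$ and $\|\nu-\gamma\|\le\eps\lambda/16$. Then for every $n$ there is a real symmetric function $F$ of $n$ symbols such that
\[
|F|\le e^{-(1-\eps)sn},\qquad \big\|(\nu-s\delta)^n-F\nu^n\big\|\le e^{-\eps\lambda n/8}.
\]
The function $F$ depends measurably on $s$.
\end{lemma}

The error decays at a rate set by $\lambda$, which may be much larger than $s$. This is what improves on discarding the forbidden blocks.

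\begin{proposition}\label{block}
Fix a small $\eps>0$. There are $k_0$ and $c>0$ such that the following holds when $n/k$ is large enough and $k_0\le k\le(n/k)^2$. Some exchangeable probability measure $\mu$ on blocks of $n$ symbols with at least $k$ zeros satisfies
\begin{equation}\label{blockbound}
-\log\|\mu-\gamma^n\|^2\ge\min\big\{(4\kappa-C_2\eps)(m!\,n/k)^{1/m},\ c\Lambda\big\}.
\end{equation}
Here $C_2$ depends only on $P$ and $m$, and
\[
\Lambda=\begin{cases}n/\log(n/k),&m=1,\\ k\,(n/k)^{1/m},&m\ge2.\end{cases}
\]
\end{proposition}

\begin{proof}
\emph{Step 1: an independent input.} Put
\[
J=k+\lceil\eps k\rceil,\qquad \alpha=\frac{1+2\eps}{(1-\eps)^3}\,\frac kn,\qquad s_0=\frac{\eps^2k}{2n}.
\]
For $k\ge1/\eps$ and large $n/k$, the number $Z=(1-\eps)(n-J)\alpha$ satisfies $J/Z\le1-\eps$.

Let $N$ be the largest integer with $(1-\eps)\nu_N(\{0\})\ge\alpha+s_0$. Then $N=(1-O(\eps))\,r(m!\,n/k)^{1/m}$. Set
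\[
\pi=\eps\gamma+(1-\eps)\nu_N,\qquad \nu=\pi-\alpha\delta .
\]
Thus $\nu\ge\eps\gamma+s_0\delta$ and $\|\nu-\gamma\|=O(k/n)$. Since $n\le(n/k)^3$ is polynomial in $N$,
\begin{equation}\label{iid}
\|\pi^n-\gamma^n\|^2=(1+\|\pi-\gamma\|^2)^n-1\le q^{4N}e^{o(N)}.
\end{equation}

Take $\lambda=c_1\Lambda/n$ and $s_1=\lambda/2$. If $c_1=c_1(\eps)>0$ is small enough, then $\lambda\ell(s_0/\lambda)\le c_0$. For every $m$,
\begin{equation}\label{scale}
\lambda\to0,\qquad (k/n)\log(n/k)=o(\lambda)\qquad\text{as } n/k\to\infty .
\end{equation}
So Lemma \ref{absorb} applies to $\nu$ for all $s\in[s_0,s_1]$. Moreover,
\begin{equation}\label{endpoint}
\|\nu-s_1\delta\|\le1-s_1+O(s_1^2)+O(k/n)\le e^{-\eps\lambda/8}.
\end{equation}

\emph{Step 2: rewriting the forbidden blocks.} Let
\[
B_j(s)=\sum_{|A|=j}\delta^{A}\otimes(\nu-s\delta)^{A^c},
\]
where $A$ runs over subsets of the $n$ positions. Then
\[
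\pi^n=\sum_{j=0}^n\alpha^jB_j(0),\qquad B_j'(s)=-(j+1)B_{j+1}(s).
\]
The terms with $j\ge k$ are positive and are carried by blocks with at least $k$ zeros. For $j<k$, Taylor's formula at $s_1$ gives
\begin{equation}\label{taylor}
B_j(0)=\sum_{i=j}^{J-1}\binom ij s_1^{i-j}B_i(s_1)+\frac{J!}{j!\,(J-j-1)!}\int_0^{s_1}s^{J-j-1}B_J(s)\,ds .
\end{equation}
We make two changes in \eqref{taylor}. We drop the finite sum. For $s\ge s_0$, we replace each factor $(\nu-s\delta)^{n-J}$ in $B_J(s)$ by the measure $F\nu^{n-J}$ of Lemma \ref{absorb}. Let $\sigma$ be the signed measure obtained in this way from $\sum_{j<k}\alpha^jB_j(0)$, and put
\[
\tilde\mu=\sigma+\sum_{j\ge k}\alpha^jB_j(0).
\]

\emph{Step 3: positivity.} For $s\le s_0$ we have $0\le\nu-s\delta\le\nu$. Together with Lemma \ref{absorb}, this shows that for all $s\in[0,s_1]$ the modified $B_J(s)$ is dominated in absolute value by $e^{s_0n}e^{-(1-\eps)(n-J)s}B_J(0)$. Extending the integral in \eqref{taylor} to infinity, we get
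\[
|\sigma|\le\alpha^JB_J(0)\,e^{s_0n}\sum_{j<k}\frac{J!}{j!\,Z^{J-j}}
\le\alpha^JB_J(0)\,e^{\eps^2k/2}\sum_{l>\eps k}(1-\eps)^l
\le\frac{e^{-\eps^2k/2}}{\eps}\,\alpha^JB_J(0).
\]
For $k\ge k_0(\eps)$, this is at most the term $j=J$ of $\tilde\mu$. Hence $\tilde\mu$ is a positive exchangeable measure on blocks with at least $k$ zeros.

\emph{Step 4: the output error.} Multiply \eqref{taylor} by $\alpha^j$ and sum over $j<k$. The total coefficient of $B_i(s_1)$ is at most $(\alpha+s_1)^i\le1$. The total weight of the integrals is at most $(\alpha+s_1)^J\le1$. By \eqref{endpoint}, Lemma \ref{absorb} and \eqref{scale},
\[
\|\tilde\mu-\pi^n\|\le\sum_{i\le J}\binom ni e^{-\eps\lambda(n-J)/8}\le(en/J)^Je^{-\eps\lambda(n-J)/8}\le e^{-\eps\lambda n/16}.
\]
Together with \eqref{iid}, this shows that $\tilde\mu(1)\to1$. The measure $\mu=\tilde\mu/\tilde\mu(1)$ has $\|\mu-\gamma^n\|\le\|\tilde\mu-\gamma^n\|/\tilde\mu(1)$ and therefore satisfies \eqref{blockbound}.
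\end{proof}

\subsection{Transmission at Fixed SNR}
\begin{proof}[Proof of Theorem \ref{main}]
Proposition \ref{converse} gives all the upper bounds on $E$. It also gives the necessity in (a). Indeed, if $L\le A\log T$ along a subsequence, then along it $\limsup E/(4\kappa T/L)\le A/(A+c)<1$.

For the lower bounds, fix $P'>P$ and a small $\eps$, and use Proposition \ref{block} at SNR $P'$. Write $\varrho=T/L$ and choose
\[
k=\max\{k_0,\lceil\min(\eps L,\varrho)\rceil\},\qquad B=\lceil L/k\rceil+1,\qquad n=\lfloor T/B\rfloor .
\]
Any $T$ consecutive symbols contain $B-1$ whole blocks, and hence $L$ zeros. Since $L\le kB\le L+2k$, we have $n/k\asymp\varrho$. If $L\to\infty$, then $n/k\ge(1-2\eps-o(1))\varrho$. The condition $k\le(n/k)^2$ holds eventually. By Lemma \ref{reduce}(b), $E(T,L)$ is at least the right side of \eqref{blockbound} at SNR $P'$.

If $m=1$, then
\[
\Lambda\asymp\frac{k\varrho}{\log\varrho}\ge c\min\Big\{\frac{T}{\log T},\frac{\varrho^2}{\log\varrho}\Big\}.
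\]
So $E\ge c\min\{T/L,\,T/\log T\}$, and $\Lambda/\varrho\to\infty$ when $L/\log T\to\infty$. If $m\ge2$, then $\Lambda\asymp k\varrho^{1/m}$. So $E\ge c\varrho^{1/m}$, and $\Lambda/\varrho^{1/m}\to\infty$ when $L\to\infty$.

In both regimes where an exact constant is claimed, the minimum in \eqref{blockbound} is therefore attained by the first term. Letting $\eps\to0$ and $P'\downarrow P$ completes the proof.
\end{proof}

\subsection{Transmission with Fading and Primary Activity}
By \eqref{info}, one block law serves every SNR up to $P$, as adaptive modulation requires. It also tolerates interruptions. Let the SU follow its codeword in real time, but stay silent from the moment it notices the PU until it notices that the PU has left. Let $P_t$ be the SNR of symbol $t$, set to zero while the PU is busy and for $L$ symbols afterwards. The receiver discards the symbols with $P_t=0$, which include all those that were suppressed.

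Let $\bar\Delta(T,L)$ be the infimum of $\xi^2$ over all instances of Lemma \ref{reduce}(b). The proof above shows that Theorem \ref{main} also holds with $-\log\bar\Delta$ in place of $E$.

\begin{corollary}
Suppose that $(P_t)$ is stationary, ergodic, at most $P$, independent of the message and noise, and known at the receiver. Then every rate below $\mathbb E[m\log(1+P_1)]-\bar\Delta(T,L)$ is achievable with no collision longer than $T$ symbols.
\end{corollary}

\begin{proof}
Draw codewords from independent blocks with the scaled law $\mu$. Condition \eqref{window} bounds the collisions. Given $(P_t)$, the information densities of the blocks are independent, and their means obey \eqref{info}. Their variances are bounded, because $\|\mu\|<\infty$ implies that $\mu$ has finite fourth moments. The ergodic theorem and the usual random coding argument give the claim.
\end{proof}

\section{Conclusion}
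We determined the order of the capacity-loss exponent for a half-duplex SU that must detect the PU within a fixed time. The linear overhead of slotted sensing comes from fixing the listening times in advance. When the codeword selects them, the loss for scalar symbols is $\exp\{-\Theta(T/(L+\log T))\}$. The leading constant remains open for $m=1$ with $L=O(\log T)$, and for $m\ge2$ with bounded $L$. The results are asymptotic and assume ideal switching and detection. We have not given an efficient encoder.

\appendix
\section{Derivation of the Single-Symbol Estimates}
We prove Lemma \ref{single}. Write $u=|x|^2$, which has density $u^{m-1}e^{-u}/(m-1)!$ under $\gamma$. Let $\Lag_j$ be the Laguerre polynomials of parameter $m-1$, which form an orthogonal basis for this density. With $d_j=\binom{j+m-1}{j}$, we use the standard facts \cite{Szego,AS}
\[
\Lag_j(0)=\|\Lag_j\|_2^2=d_j,\qquad |\Lag_j(u)|\le d_je^{u/2},\qquad \sum_j\zeta^j\Lag_j(u)=\frac{e^{-u\zeta/(1-\zeta)}}{(1-\zeta)^m}.
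\]
Put $w=1/r=(1+q^2)/(1-q^2)$ and $\omega=(1+q)/(1-q)$, and note that $\rho=2q/(1+q^2)$. Define
\[
e_j(x)=e^{(1-w)u}\Lag_j(2wu),\qquad f_j(y)=e^{(1-\omega)|y|^2/2}\Lag_j(\omega|y|^2).
\]
The $f_j$ form an orthogonal basis of the radial functions in $L^2(\gamma)$, with $\|f_j\|_2^2=\omega^{-m}d_j$. Their generating function is
\[
\sum_j(\zeta/q)^jf_j(y)=(1-\zeta/q)^{-m}e^{-b|y|^2},\qquad b=\frac{q^2+\zeta}{(1-q)(q-\zeta)}.
\]
On $|\zeta|=q^2$ we have $\re b\ge0$, so $\|f_j\|_\infty\le Cq^{-j}$ by Cauchy's estimate. A Gaussian integral gives $W^*e^{-b|y|^2}=\beta^{-m}e^{-\rho bu/\beta}$, where
\[
\beta=1+(1-\rho)b=\frac{q(1+q)(1-\zeta)}{(1+q^2)(q-\zeta)},\qquad \frac{\rho b}{\beta}=w-1+\frac{2w\zeta}{1-\zeta}.
\]
Comparing coefficients of $\zeta$, we obtain
\begin{equation}\label{svd}
W^*f_j=c_*q^je_j,\qquad c_*=\Big(\frac{1+q^2}{1+q}\Big)^m .
\end{equation}

For (b), let $R_N(u)=\binom{N+m}{m}^{-1}\sum_{j\le N}\Lag_j(wu)$ and $\varphi_N=e^{(1-w)u}R_N^2$. Since $\sum_{j\le N}d_j=\binom{N+m}{m}$, we have $\varphi_N(0)=1$ and $\gamma(\varphi_N)=a_N$. Expand $\varphi_N=\sum_{j\le2N}t_je_j$. Orthogonality of the $\Lag_j(2wu)$ and the bound $|\Lag_j(2wu)|\le d_je^{wu}$ give $|t_j|\le(2w)^m\gamma(\varphi_N)\le2^m$. By \eqref{svd}, $\varphi_N$ has the preimage $h=c_*^{-1}\sum_{j\le2N}t_jq^{-j}f_j$. Both $\|h\|_2^2$ and $\|h\|_\infty$ are at most $CN^mq^{-4N}$.

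For (a), take the Gauss--Radau rule \cite{Gautschi} for the measure $e^{(1-w)u}d\gamma$ in the variable $u$, with nodes $0=u_0<u_1<\dots<u_N$. It has positive weights $A_i$ and is exact up to degree $2N$. The weight $A_0$ is the least integral of $R^2$ over polynomials of degree at most $N$ with $R(0)=1$. By Cauchy--Schwarz the minimizer is $R_N$, so $A_0=a_N$. By the Hermite remainder formula, the rule underestimates the integral of any function whose derivative of order $2N+1$ is nonnegative.

Let $\nu$ spread the mass $A_ie^{(w-1)u_i}$ uniformly over the sphere $|x|^2=u_i$, for each $i$. Then $\nu(e_j)=\gamma(e_j)$ for $j\le2N$. Fix $t\in(q,1)$. The generating function gives
\[
|\Lag_j(2wu)|\le t^{-j}(1-t)^{-m}\exp\Big(\frac{2t}{1+t}\,wu\Big).
\]
The exponential is integrable against $e^{(1-w)u}d\gamma$, and the rule underestimates its integral. So $|\nu(e_j)|$ and $|\gamma(e_j)|$ are at most $C_tt^{-j}$, uniformly in $N$. By Parseval's identity and \eqref{svd},
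\[
\|\nu-\gamma\|^2=c_*^2\,\omega^m\sum_{j>2N}\frac{q^{2j}}{d_j}\,|\nu(e_j)-\gamma(e_j)|^2\le C_t'\,(q/t)^{4N}.
\]
Since $t<1$ is arbitrary, $\nu_N=\nu/\nu(1)$ has the stated properties. \qed

\section{Derivation of the Bounded-Density Approximation}
We prove Lemma \ref{absorb}. We place the output of $\nu-s\delta$ in an analytic family indexed by the half-disc $\Omega=\{|z|\le1,\ \re z\ge0\}$. On the diameter, the family consists of outputs of measures dominated by $\nu$. On the arc, a weighted output norm is small. Averaging against harmonic measure, as in complex interpolation \cite{Stein}, then gives the lemma.

Below, $u=|x|^2$, and Lebesgue measure on $\C^m$ is normalized so that $d\gamma=e^{-u}dx$. A constant $A\ge1$ will be fixed in Step 2. We take $c_0\le1/A$, so that
\begin{equation}\label{small}
A\lambda\ell(\eta)\le1 .
\end{equation}
The constants $C$ in this appendix do not depend on $A$ or $\eps$.

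\emph{Step 1: the family.} For $\re\tau>0$, let $h_\tau=\tau^{-m}e^{-u/\tau}$ be the heat kernel, with Fourier transform $e^{-\tau|\xi|^2/4}$. A Gaussian integral gives
\[
\Gamma_\tau:=W(h_\tau\gamma)=\frac{\exp\big(-\rho|y|^2/(1+\tau-\rho)\big)}{(1+\tau-\rho)^{m}},\qquad \|\Gamma_\tau\|_2=(|1+\tau|^2-\rho^2)^{-m/2}.
\]
Thus $\Gamma_\tau$ extends analytically, with values in $L^2(\gamma)$, to $\re\tau>-(1-\rho)$. We have $\Gamma_0=W\delta$, and $\|\Gamma_\tau\|_2\le C(1+|\tau|)^{-m}$ for $\re\tau\ge-(1-\rho)/2$.

For $z\in\Omega$, put
\[
H_z(x)=\frac{A\lambda^2z}{(z+\eta+u)(\eta+u)^{2m-2}}.
\]
Then $\re H_z\ge0$ and $|H_z|\le2H_\eta/\eta$. The function $H_\eta$ is completely monotone in $u$ and vanishes at infinity. Hence $H_\eta=\int h_\tau\,M(d\tau)$ for a positive measure $M$ on $(0,\infty)$, and
\begin{equation}\label{mass}
\int(1+\tau)^{-m}M(d\tau)=\gamma(H_\eta)\le A\lambda^2\eta\int(\eta+u)^{1-2m}d\gamma\le CA\lambda^2\eta\,\ell(\eta).
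\end{equation}
Fix a smooth even probability density $\vartheta$ supported in $|t|\le(1-\rho)/4$. With $V=\sqrt{z^2-\eta^2}$, define
\begin{equation}\label{family}
G_z=W(H_z\gamma)+\frac z\eta\int\vartheta(t)\Big[s\Gamma_{tV}-\int\Gamma_{\tau+tV}\,M(d\tau)\Big]dt .
\end{equation}
Here $|tV|\le(1-\rho)/2$, and the integral is even in $V$. So $G_z$ is analytic inside $\Omega$ and continuous on $\Omega$. At $z=\eta$ we have $V=0$. Using also \eqref{small} and \eqref{mass}, we get
\begin{equation}\label{Gprops}
G_\eta=sW\delta,\qquad \|G_z\|_2\le C\big(\lambda+\gamma(H_\eta)/\eta\big)\le C\lambda .
\end{equation}

\emph{Step 2: the diameter.} Let $z=iv$ with $v$ real, and put $U=\sqrt{v^2+\eta^2}\in[\eta,2]$. Then $V=\pm iU$. Let $K_U$ be the function with Fourier transform $\int\vartheta(t)e^{-itU|\xi|^2/4}dt$. It equals $U^{-m}K_1(x/\sqrt U)$, where $K_1$ is a real Schwartz function. Therefore
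\begin{equation}\label{kernel}
\int|K_U|\,dx\le C,\qquad |K_U(x)|\le\frac{CU}{(U+u)^{m+1}}.
\end{equation}
For $\tau>0$ we have $K_U*h_\tau=\int\vartheta(t)h_{\tau+itU}\,dt$. Applying this in \eqref{family}, and letting $\tau\downarrow0$ for the term $\Gamma_{tV}$, gives $G_{iv}=W(g_v\gamma)$ with
\[
g_v=H_{iv}+\frac{iv}{\eta}\,(sK_U-K_U*H_\eta).
\]
The second term is purely imaginary. To bound it, we claim that
\begin{equation}\label{convolution}
\int|K_U(x-x')|\,(\eta+|x'|^2)^{1-2m}dx'\le\frac{C\ell(\eta)}{(U+u)^m}.
\end{equation}
Where $|x'|^2\ge(U+u)/8$, the second factor is at most $C\eta^{1-m}(U+u)^{-m}$. The first bound in \eqref{kernel} and $\eta^{1-m}\le\ell(\eta)$ handle this region. In the remaining region, $U+|x-x'|^2\ge\frac38(U+u)$, so $|K_U(x-x')|\le CU(U+u)^{-m-1}$. The integral of the second factor over that region is at most $C\eta^{1-m}$ if $m\ge2$, and at most $\log(1+(U+u)/\eta)$ if $m=1$. Both are at most $C\ell(\eta)(U+u)/U$, which proves \eqref{convolution}.

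From \eqref{small}, \eqref{kernel} and \eqref{convolution},
\[
|g_v-H_{iv}|\le\frac{C_3\lambda|v|}{(U+u)^m},
\]
with $C_3$ independent of $A$. Directly from the definition of $H$,
\[
\re g_v=\frac{A\lambda^2v^2}{(v^2+(\eta+u)^2)(\eta+u)^{2m-2}}\ge\frac{A\lambda^2v^2}{(U+u)^{2m}},\qquad
|H_{iv}|^2=\frac{A\lambda^2\re g_v}{(\eta+u)^{2m-2}}\le\frac{\re g_v}{A}.
\]
Hence $|g_v|^2\le2(1+C_3^2)A^{-1}\re g_v$. Choose $A=(1+C_3^2)/\eps$. Then $|\eps-g_v|\le\eps$. Since $\nu\ge\eps\gamma$, it follows that
\begin{equation}\label{dominated}
\nu-g_v\gamma=(\nu-\eps\gamma)+(\eps-g_v)\gamma=\phi_v\nu\qquad\text{with }|\phi_v|\le1 .
\end{equation}

\emph{Step 3: a scalar weight.} Let $a(z)=\gamma(G_z)-\gamma(H_z)$, and put
\[
b(z)=a(z)-\frac{\eps\lambda}{2}\,\frac{z}{1+z}.
\]
On the diameter, $a$ is purely imaginary, so $\re b\le0$. By \eqref{mass}, if $c_0$ is small enough,
\begin{equation}\label{centre}
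b(\eta)\ge s-\gamma(H_\eta)-\eps s/2\ge(1-\eps)s .
\end{equation}
Since $\re H_z\ge0$, we have $\re\gamma(G_z)\ge\re a(z)$. Using \eqref{Gprops} and $\sqrt{1+x}\le1+x/2$,
\[
\|W\nu-G_z\|_2\le\|1-G_z\|_2+\|\nu-\gamma\|\le\exp\big(-\re a(z)+C\lambda^2+\eps\lambda/16\big).
\]
On the arc, $\re\frac{z}{1+z}=\frac12$. So, for small enough $c_0$,
\begin{equation}\label{arc}
|e^{b(z)}|\,\|W\nu-G_z\|_2\le e^{-\eps\lambda/8}\qquad(z\in\Omega,\ |z|=1).
\end{equation}

\emph{Step 4: averaging.} The function
\[
\Phi(z)=e^{n(b(z)-b(\eta))}\,(W\nu-G_z)^{\otimes n}
\]
takes values in $L^2(\gamma^n)$. It is analytic inside $\Omega$ and continuous on $\Omega$. By \eqref{Gprops}, $\Phi(\eta)=W\big((\nu-s\delta)^n\big)$. This value is the average of $\Phi$ over $\partial\Omega$ against the harmonic measure $\mathfrak m$ at $\eta$, which is a probability measure.

By \eqref{centre} and \eqref{arc}, the arc contributes a function of norm at most $e^{-\eps\lambda n/8}$. By \eqref{dominated}, the diameter contributes $W(F\nu^n)$, where
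\[
F(x_1,\dots,x_n)=\int_{|v|\le1}e^{n(b(iv)-b(\eta))}\prod_{j=1}^n\phi_v(x_j)\,\mathfrak m(dv).
\]
This function is symmetric and measurable in the parameters. Since $\re b(iv)\le0$, \eqref{centre} gives $|F|\le e^{-(1-\eps)sn}$. Finally, $\Phi(\eta)$ is real, so replacing $F$ by its real part preserves both bounds. \qed

\end{document}
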